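# Sharp Sample Sizes for Smooth Approximations of Convex Chance Constraints in the Small-Smoothing Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the finite-sample feasibility guarantee for the smooth approximation of Peña-Ordieres, Luedtke, and Wächter can be improved on convex problems. Suppose the constraint is $L$-Lipschitz on a domain of radius $D$ in dimension $n\ge2$. The indicator is smoothed conservatively with width $\epsilon$, and the sample risk level $\delta>0$ is fixed below the target $\alpha$. As $LD/\epsilon\to\infty$, the worst-case sample size needed for feasibility is asymptotic to $(n-1)\log(LD/\epsilon)/(2R)$. For the whole feasible region, and also for strict local minimizers, $R$ is the Bernoulli relative entropy of $\delta$ with respect to $\alpha$. For unique global minimizers, $R$ is the larger number $(1-\delta)\log\frac{1-\delta}{1-\alpha}$. The corresponding solutions of the unsmoothed approximation have a guarantee that does not involve $L$ or $D$. Smoothing therefore destroys that guarantee, already in the plane, even though it only shrinks the feasible region.

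## 1. Introduction

We study the chance-constrained problem

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad V(x):=\mathbb P(C(x,\xi)>0)\le\alpha, \tag{1.1}$$

where $X\subset\mathbb R^n$, $f$, and $C(\cdot,\xi)$ are convex. A joint chance constraint is covered by taking $C$ to be the maximum of its rows.

Given an i.i.d. sample $\xi_1,\dots,\xi_N$ and a level $\delta<\alpha$, the sample average approximation (SAA) allows at most $\delta N$ sampled constraints to be violated. Peña-Ordieres, Luedtke, and Wächter [14] replace this count with a constraint on a smoothed quantile. In the form used for their feasibility analysis, the approximation is

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad G(x):=\frac1N\sum_{i=1}^N\varphi\!\left(\frac{C(x,\xi_i)+t}{\epsilon}\right)\le\delta. \tag{1.2}$$

Here $\varphi$ rises smoothly from $0$ to $1$ on $[-1,1]$. If $t\ge\epsilon$, every feasible point of (1.2) is feasible for the SAA.

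When $C(\cdot,\xi)$ is $L$-Lipschitz and $X$ has radius $D$, the sample size that guarantees feasibility in [14] grows like $n\log\kappa$, where $\kappa=LD/\epsilon$. It thus diverges as the smoothing is removed, although solutions of the SAA itself need no Lipschitz assumption. One might suspect that the divergence is an artifact of the proof. We show that it is real, and we find its exact leading constant.

### 1.1. Literature Review

Feasibility guarantees for sampled chance constraints come mainly from two arguments.

The first covers $X$ by a finite net and needs no convexity. Luedtke and Ahmed [12] use it for the SAA with a margin, and [14, Theorem 3.13] extends it to (1.2). For $t=2\epsilon$, that theorem places the entire feasible region of (1.2) inside that of (1.1), with high probability, once $N$ exceeds $n\log\kappa/(2(\alpha-\delta)^2)$ to leading order. Related smoothings appear in [5, 10].

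The second argument uses the fact that the solution of a convex program is determined by at most $n$ constraints [3]. Campi and Garatti [4] apply it to programs with discarded constraints and obtain a bound that depends only on $N$, $n$, $\alpha$, and the number of discards. See [2] for recent sharpness results in this theory. These results do not give such a bound for (1.2), in which every scenario can influence the solution.

The closest lower bounds concern the minimization of a convex expected loss. Building on [15], Feldman [9] uses random spherical caps to show that some empirical minimizers generalize poorly. Without a Lipschitz bound, this happens even in the plane. Burla and Livni [1] make the bad minimizer unique, in dimension $6N$. Carmon, Livni, and Yehudayoff [6] show that the dimension-dependent part of the sample size scales with the inverse accuracy for empirical minimizers, compared with its square for uniform convergence.

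We borrow Feldman's caps, and our gap between global and local solutions parallels [6]. However, those papers treat convex empirical objectives, whereas $G$ is nonconvex, and they do not identify leading constants. We know of no earlier lower bound showing that the sample size for solutions of (1.2) must depend on $\kappa$.

### 1.2. Our Approach

Write $\mathrm{KL}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, and set

$$R_{\rm loc}=\mathrm{KL}(\delta\|\alpha),\qquad R_{\rm glob}=(1-\delta)\log\frac{1-\delta}{1-\alpha}.$$

The table gives worst-case sample sizes to leading order as $\kappa\to\infty$. The dimension $n\ge2$, the levels $0<\delta<\alpha<1$, the ratio $t/\epsilon\ge1$, and the confidence are fixed.

| Points required to be feasible for (1.1) | Sample size | $\alpha=0.05,\ \delta=0.04$ |
|---|---|---|
| Whole region: upper bound of [14], $t=2\epsilon$ | $\dfrac{n\log\kappa}{2(\alpha-\delta)^2}$ | $5000\,n\log\kappa$ |
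| Whole region, or all strict local minimizers: exact | $\dfrac{(n-1)\log\kappa}{2R_{\rm loc}}$ | $\approx444\,(n-1)\log\kappa$ |
| Unique global minimizer: exact | $\dfrac{(n-1)\log\kappa}{2R_{\rm glob}}$ | $\approx50\,(n-1)\log\kappa$ |

For a small gap $\gamma=\alpha-\delta$, we have $R_{\rm loc}\sim\gamma^2/(2\alpha(1-\alpha))$ and $R_{\rm glob}\sim\gamma$. Local solutions, which are what a nonlinear programming solver seeks, are therefore as costly to certify as the whole region. Global solutions are much cheaper.

The upper bounds rest on a count of the ways in which a point can violate a family of convex constraints by a margin. The lower bounds use the concave part of $\varphi$, which lets a single convex scenario reduce a slab of the feasible region to a prescribed finite set. This removes the convex combinations on which the guarantee of [4] depends.

These are worst-case results, and the hard instances depend on $N$ and on the parameters of (1.2). They do not contradict consistency for a fixed instance [14, Theorem 3.5]. They also make no claim about solutions validated on an independent sample.

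Section 2 states the main theorem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2. The approximation and its critical sample sizes

All norms are Euclidean, and $[M]=\{1,\dots,M\}$. Probability spaces are taken to be complete, so that the events below are measurable.

**Assumption 2.1.** The levels $0<\delta<\alpha<1$, the ratio $\tau=t/\epsilon\ge1$, and the function $\varphi$ are fixed. The function $\varphi$ is $C^1$ on $\mathbb R$, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[1,\infty)$. On $(-1,1)$ it is $C^2$ with $\varphi'>0$.

In the notation of [14], $\varphi=1-\Gamma_1$, and the quartic kernel used there satisfies the assumption. We write $\psi:(0,1)\to(-1,1)$ for the inverse of $\varphi$.

**Assumption 2.2.** The set $X$ is nonempty, compact, convex, and contained in a ball of radius $D$. The function $f:\mathbb R^n\to\mathbb R$ is convex. The function $C$ is measurable in $\xi$, and is convex and $L$-Lipschitz in $x\in X$. Moreover, $LD/\epsilon\le\kappa$.

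After translation and scaling, $X$ lies in the unit ball and $w(x,\xi)=C(x,\xi)/\epsilon+\tau$ is $\kappa$-Lipschitz. With $w_i=w(\cdot,\xi_i)$,

$$G(x)=\frac1N\sum_{i=1}^N\varphi(w_i(x)),\qquad V(x)=\mathbb P(w(x,\xi)>\tau).$$

We distinguish three failure events:

- $E_{\rm reg}$: some feasible point $x$ of (1.2) has $V(x)>\alpha$.
- $E_{\rm loc}$: some strict local minimizer $x$ of (1.2) has $V(x)>\alpha$.
- $E_{\rm glob}$: problem (1.2) has a unique global minimizer $x$, and $V(x)>\alpha$.

Let $\pi_{\rm reg},\pi_{\rm loc},\pi_{\rm glob}$ be the suprema of their probabilities over all instances satisfying Assumption 2.2 for given $(N,n,\kappa)$. Then $\pi_{\rm glob}\le\pi_{\rm loc}\le\pi_{\rm reg}$, and all three are nondecreasing in $\kappa$.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds. Let $N\to\infty$, and let $n\ge2$ and $\kappa>1$ depend on $N$ in such a way that*

$$\frac{\log N}{\log\kappa}\to0,\qquad \frac{(n-1)\log\kappa}{2N}\to\theta\in(0,\infty). \tag{2.1}$$

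*(a) If $\theta<R_{\rm loc}$, then $\pi_{\rm reg}\to0$.*

*(b) If $\theta<R_{\rm glob}$, then $\pi_{\rm glob}\to0$.*

*(c) If $\theta>R_{\rm glob}$, then $\pi_{\rm glob}\to1$.*

*(d) If $\theta>R_{\rm loc}$, then $\pi_{\rm loc}\to1$.*

*Parts (c) and (d) hold even for instances in which $X$ is a ball, $f$ is linear, $C(\cdot,\xi)$ is $C^\infty$, each $C(x,\xi)$ has a continuous distribution, and (1.1) is strictly feasible.*

Condition (2.1) allows the dimension to be fixed or to grow. It implies that $n\log N=o(N)$ and that $\kappa$ eventually exceeds every fixed power of $N$. Measuring $L$ and $D$ in the maximum norm, as in [14], changes $\log\kappa$ by $O(\log n)$, which is negligible under (2.1).

**Corollary 2.4.** *Suppose that Assumption 2.1 holds, and fix $n\ge2$ and $\beta\in(0,1)$. Let $N_\bullet(\kappa)$ be the least $N_0$ such that $\pi_\bullet\le\beta$ for all $N\ge N_0$. Then, as $\kappa\to\infty$,*

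$$N_{\rm reg}(\kappa)\sim N_{\rm loc}(\kappa)\sim\frac{(n-1)\log\kappa}{2R_{\rm loc}},\qquad N_{\rm glob}(\kappa)\sim\frac{(n-1)\log\kappa}{2R_{\rm glob}}.$$

*Proof.* Apply Theorem 2.3 along $\kappa_N=e^{2\theta N/(n-1)}$ and use monotonicity in $\kappa$. If $\theta$ is below the relevant rate and $\kappa$ is large, then $\pi_\bullet\le\beta$ for every $N\ge(n-1)\log\kappa/(2\theta)$. If $\theta$ is above the rate and $\kappa$ is large, then $\pi_\bullet>\beta$ at $N=\lfloor(n-1)\log\kappa/(2\theta)\rfloor$. Let $\theta$ tend to the rate from each side. ∎

From now on, (2.1) holds and $N$ is sufficiently large.

## 3. Feasibility for large samples

We use the following form of Hoeffding's inequality.

**Theorem 3.1** ([11, Theorems 1 and 4]). *Draw $m$ items uniformly, with or without replacement, from a population in which a fraction at least $a$ is marked. For $b\le a$, the probability of drawing at most $bm$ marked items is at most $e^{-m\mathrm{KL}(b\|a)}\le e^{-2m(a-b)^2}$. The same bound holds for $m$ i.i.d. trials with success probability at least $a$.*

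### 3.1. Counting violation patterns

A net of mesh $\rho$ in the unit ball has about $\rho^{-n}$ points. For convex constraints, the next lemma replaces $n$ with $(n-1)/2$, the exponent familiar from Dudley's approximation of convex bodies [8]. The proof uses Minty's parametrization of a monotone map [13]. We set $\operatorname{dist}(x,\emptyset)=\infty$.

**Lemma 3.2.** *Let $2\le n\le M$ and $\rho\in(0,1]$, and let $K_1,\dots,K_M\subset\mathbb R^n$ be compact and convex. There is a family $\mathcal S$ of at most $(3M)^{4n}\rho^{-(n-1)/2}$ subsets of $[M]$ such that, for each $x$ in the unit ball, some $S\in\mathcal S$ satisfies*

$$\{i:\operatorname{dist}(x,K_i)>\rho\}\subseteq S\subseteq\{i:x\notin K_i\}. \tag{3.1}$$

*Proof.* Indices of empty sets can be added to every $S$, so we consider only the nonempty $K_i$.

*Step 1: transversal directions.* Let $\Lambda=2n(M+1)$ and $\mathcal E=\{a/\|a\|:a\in[M+1]^n\}$. A unit vector $\nu$ has a coordinate with $|\nu_j|\ge n^{-1/2}$. Once the other coordinates of $a$ are fixed, at most one value of $a_j$ gives $|\langle\nu,a\rangle|<1/(2\sqrt n)$. Thus $\nu$ excludes at most a fraction $1/(M+1)$ of the vectors $a$.

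Since $\|a\|\le\sqrt n(M+1)$, for any collection of at most $M$ unit vectors $\nu_i$ there is $e\in\mathcal E$ with

$$|\langle\nu_i,e\rangle|\ge1/\Lambda\quad\text{for all }i. \tag{3.2}$$

*Step 2: reduction to $n-1$ variables.* For $e\in\mathcal E$, write $x=z+ye$ with $z\perp e$. For $s\in\{-1,1\}$, define

$$a_{is}(z)=\min\{sy'+\Lambda\|z-z'\|:\ z'+y'e\in K_i,\ z'\perp e\},\qquad d_{is}(x)=a_{is}(z)-sy.$$

Each $a_{is}$ is convex and $\Lambda$-Lipschitz. If $x\in K_i$, then $d_{is}(x)\le0$ for both signs.

If $\operatorname{dist}(x,K_i)>\rho$, there is a unit vector $\nu_i$ with $\langle\nu_i,x'-x\rangle>\rho$ for all $x'\in K_i$. Choose $e$ satisfying (3.2) for all such $i$, and let $s$ be the sign of $\langle\nu_i,e\rangle$. For $x'=z'+y'e\in K_i$,

$$\rho<\langle\nu_i,e\rangle(y'-y)+\|z'-z\|\le|\langle\nu_i,e\rangle|\,\big(s(y'-y)+\Lambda\|z'-z\|\big).$$

Hence $d_{is}(x)>\rho$.

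*Step 3: simultaneous linearization.* Fix $e$, choose subgradients $g_{is}(z)\in\partial a_{is}(z)$, and put $g=\sum_{i,s}g_{is}$. Then $\|g\|\le H:=2M\Lambda\le8M^3$.

The map $\Phi(z)=z+g(z)/H$ sends the unit ball of $e^\perp$ into the ball of radius $2$. Take a maximal $2\sqrt{\rho/H}$-separated subset of its image, and choose one preimage for each point. By comparison of volumes, the number of these preimages is at most

$$(1+2\sqrt{H/\rho})^{n-1}\le(9H/\rho)^{(n-1)/2}.$$

For each $z$ in the unit ball, one such preimage $z_0$ satisfies $\|\Phi(z)-\Phi(z_0)\|^2\le4\rho/H$. The inequality $4\langle u,v\rangle\le\|u+v\|^2$ then gives

$$\sum_{i,s}\langle g_{is}(z)-g_{is}(z_0),z-z_0\rangle\le\rho.$$

By convexity, each summand is at least $a_{is}(z)-a_{is}(z_0)-\langle g_{is}(z_0),z-z_0\rangle$, which is nonnegative. The affine functions

$$\ell_{is}(x)=a_{is}(z_0)+\langle g_{is}(z_0),z-z_0\rangle-sy$$

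therefore satisfy $d_{is}(x)-\rho\le\ell_{is}(x)\le d_{is}(x)$ at $x=z+ye$. With $e$ chosen as in Step 2, the set $S=\{i:\max_s\ell_{is}(x)>0\}$ satisfies (3.1).

*Step 4: counting.* For each pair $(e,z_0)$, the standard bound for hyperplane arrangements shows that $2M$ affine functions have at most $\sum_{j\le n}\binom{2M}{j}\le(2M+1)^n$ positivity patterns. The total number of sets is thus at most

$$(M+1)^n(2M+1)^n(72M^3/\rho)^{(n-1)/2}\le(3M)^{4n}\rho^{-(n-1)/2}.\qquad∎$$

### 3.2. The entire feasible region

We symmetrize with a much larger auxiliary sample, as in [7]. Draw $M=N^2$ i.i.d. scenarios. Let the sample in (1.2) be indexed by an independent, uniformly random $N$-element set $\mathcal N\subset[M]$.

Fix a small $\eta>0$ such that $\delta_1:=(\delta+\eta^2)/(1-2\eta)$ satisfies $\delta_1+2\eta<\alpha$. Define $\sigma>0$ by $\varphi(1-\sigma)=1-\eta$.

Apply Lemma 3.2 to $K_i=\{x\in X:w_i(x)\le1-\sigma\}$ with $\rho=\sigma/\kappa$. The resulting family $\mathcal S$ does not depend on $\mathcal N$, and $|\mathcal S|\le e^{\theta N+o(N)}$ uniformly over instances. Because $\tau\ge1$, each $x\in X$ has a set $S\in\mathcal S$ with

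$$\{i:w_i(x)>\tau\}\subseteq S\subseteq\{i:\varphi(w_i(x))\ge1-\eta\}. \tag{3.3}$$

Now condition on $\mathcal N$ and on a sample for which a failure event occurs, and fix a witnessing point $x$. Each of the other $M-N$ scenarios is violated at $x$ independently, with probability greater than $\alpha$. By Theorem 3.1, with conditional probability at least $1/2$, the set in (3.3) satisfies

$$|S|\ge(\alpha-\eta)M. \tag{3.4}$$

It therefore suffices to bound the probability of failure together with (3.4), and then to multiply by $2$.

*Proof of Theorem 2.3(a).* If $G(x)\le\delta$, then (3.3) gives $|S\cap\mathcal N|\le\delta N/(1-\eta)\le\delta_1N$. Condition on all $M$ scenarios, and apply Theorem 3.1 to each $S\in\mathcal S$ that satisfies (3.4). This yields

$$\pi_{\rm reg}\le2\exp\{N[\theta-\mathrm{KL}(\delta_1\|\alpha-\eta)]+o(N)\}.$$

The bracket is negative when $\eta$ is small. ∎

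### 3.3. Global solutions

For a finite collection $\mathcal A$ of closed convex constraints that is feasible in $X$, let $x(\mathcal A)$ be the minimum-norm minimizer of $f$ over $X$ subject to $\mathcal A$. The next lemma is standard; see [3].

**Lemma 3.3.** *There is $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\le n$ and $x(\mathcal B)=x(\mathcal A)$.*

*Proof.* The points of $X$ at which $(f(x),\|x\|)$ is lexicographically smaller than at $x(\mathcal A)$ form a convex set $Q$. This set and the constraints have no common point. By Helly's theorem, some subfamily of at most $n+1$ of these sets has no common point. That subfamily must include $Q$, and its other members form $\mathcal B$. ∎

**Remark 3.4.** A strict local minimizer of the unsmoothed SAA equals $x(\mathcal A)$, where $\mathcal A$ consists of the sampled constraints that it satisfies. Take a union bound over the possible sets $\mathcal B$ and apply Theorem 3.1 to the remaining scenarios. If $\delta N<\alpha(N-n)$, the probability that some such minimizer has $V>\alpha$ is at most

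$$(N+1)^n\exp\Big\{-(N-n)\,\mathrm{KL}\Big(\tfrac{\delta N}{N-n}\,\Big\|\,\alpha\Big)\Big\}.$$

This is a crude version of the bound in [4]. Under (2.1), it tends to zero for every $\theta$.

A global solution of (1.2) need not be determined by $n$ scenarios. We show that, on the sample, it nevertheless behaves almost like a point that is.

*Proof of Theorem 2.3(b).* Keep the notation of Section 3.2, and let $\ell=\lceil\eta^{-2}\rceil$. Consider the constraints

$$w_i(x)\le\psi(j/\ell),\qquad i\in[M],\quad j\in[\ell-1].$$

Let $\mathcal X$ consist of all points $x(\mathcal B)$ defined by at most $n$ of them. This set does not depend on $\mathcal N$, and $|\mathcal X|\le(M\ell+1)^n=e^{o(N)}$.

Let $\hat x$ be the unique global minimizer of (1.2). For each $i\in\mathcal N$ with $\varphi(w_i(\hat x))\le1-1/\ell$, select the constraint with the smallest $j$ that $\hat x$ satisfies. Let $\mathcal A$ be the selected collection, and put $x'=x(\mathcal A)$. By Lemma 3.3, $x'\in\mathcal X$. By construction, $f(x')\le f(\hat x)$ and

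$$\Delta_i:=\varphi(w_i(\hat x))-\varphi(w_i(x'))+1/\ell\ge0\qquad\text{for all }i\in\mathcal N.$$

Uniqueness implies that either $x'=\hat x$ or $G(x')>\delta$. In both cases,

$$G(x')\ge G(\hat x). \tag{3.5}$$

Hence $\sum_{i\in\mathcal N}\Delta_i\le\eta^2N$. Nonnegativity of the $\Delta_i$ also gives $G(x')\le\delta+\eta^2$.

Let $S$ satisfy (3.3) for $\hat x$, and put $T=\{i\in[M]:\varphi(w_i(x'))\ge1-2\eta\}$. Each sampled index in $S\setminus T$ has $\Delta_i>\eta$. Consequently,

$$|T\cap\mathcal N|\le\delta_1N,\qquad |(S\setminus T)\cap\mathcal N|\le\eta N. \tag{3.6}$$

Condition on all $M$ scenarios. There are at most $e^{o(N)}$ possible sets $T$. We bound the probability that (3.4) and (3.6) hold for some pair $(S,T)$ in two cases.

If $|T|>(\delta_1+\eta)M$, the first inequality in (3.6) has probability at most $e^{-2\eta^2N}$. This event does not involve $S$, so no union bound over $\mathcal S$ is needed.

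Otherwise, (3.4) implies that $S$ occupies at least a fraction

$$q_\eta=1-\frac{1-\alpha+\eta}{1-\delta_1-\eta}$$

of $[M]\setminus T$. Condition also on $\mathcal N\cap T$, with $|\mathcal N\cap T|\le\delta_1N$. Then $\mathcal N\setminus T$ is a uniform subset of $[M]\setminus T$ of size at least $(1-\delta_1)N$. For small $\eta$, Theorem 3.1 bounds the probability of the second inequality in (3.6) by $e^{-NR_\eta}$, where

$$R_\eta=(1-\delta_1)\,\mathrm{KL}\Big(\tfrac{\eta}{1-\delta_1}\,\Big\|\,q_\eta\Big).$$

Combining the two cases gives

$$\pi_{\rm glob}\le e^{-2\eta^2N+o(N)}+e^{(\theta-R_\eta)N+o(N)}.$$

Since $R_\eta\to R_{\rm glob}$ as $\eta\to0$, the result follows. ∎

**Remark 3.5.** The same bound covers nonunique global minimizers with $f(\hat x)>\min_Xf$. If $G(x')<\delta$, a short step from $x'$ toward a minimizer of $f$ on $X$ would be feasible and better than $\hat x$. Thus (3.5) still holds. Some condition of this kind is needed, because every feasible point is optimal when $f$ is constant.

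## 4. Infeasibility for small samples

Let $X$ be the unit ball, and take $f(x)=x_1$ until Section 4.4. We specify instances through the random function $w$, with $C=\epsilon(w-\tau)$.

### 4.1. Two kinds of scenarios

The construction has two constants, $p\in(0,\delta)$ and $q\in(0,1)$, which are chosen later. We always take $p$ so close to $\delta$ that

$$u_0:=\psi\Big(\frac{\delta-p}{1-p}\Big)<0.$$

Fix $y_0\in(0,1/2)$ such that $0<\varphi(u_0-y)<\delta$ for $|y|\le y_0$.

Since $\varphi'(0)>0=\varphi'(1)$, we have $\varphi''<0$ somewhere in $(0,1)$. We can therefore fix an interval $U=[s_0,s_1]\subset(0,1)$ on which $\psi''>0$, with $0<s_1-s_0<1-\delta$.

For $k\in\mathcal K:=\{k\in\mathbb Z:|k-pN|\le N^{2/3}\}$, define the nondecreasing function

$$h_k(y)=\delta N-(k-1)-(N-k)\varphi(u_0-y). \tag{4.1}$$

This is the part of the budget $\delta N$ left for one scenario when $k-1$ others contribute $1$ each and the rest contribute $\varphi(u_0-y)$ each.

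**Lemma 4.1.** *The sets $J_k=h_k^{-1}(U)$, $k\in\mathcal K$, are disjoint closed intervals in $(-y_0,y_0)$ of length $\Theta(1/N)$. On $J_k$, the function $b_k=\psi\circ h_k$ is strictly convex and $O(N)$-Lipschitz. The constants are uniform in $k$.*

*Proof.* We have $h_k(0)=1+(pN-k)(1-\varphi(u_0))=O(N^{2/3})$. On $[-y_0,y_0]$, we have $h_k'=\Theta(N)$ and $|h_k''|=O(N)$. This gives the location and length of $J_k$. The intervals are disjoint because, on $[-y_0,y_0]$,

$$h_k(y)-h_{k+1}(y)=1-\varphi(u_0-y)>s_1-s_0.$$

On $J_k$, we have $b_k'=O(N)$ and

$$b_k''=\psi''(h_k)(h_k')^2+\psi'(h_k)h_k''=\Theta(N^2)+O(N)>0.\qquad∎$$

Divide each $J_k$ into $N^2$ closed intervals of equal length, called *slots*. Each slot has length at least $3N^{-4}$. Put

$$r=\sqrt{2(\tau+4)/\kappa},\qquad r_0=1/(2\kappa),$$

so that $2r_0<r<N^{-4}$.

**Lemma 4.2.** *For each slot $I$, there is a finite set $P_I$ of at least $e^{\theta N-o(N)}$ unit vectors, at mutual distance at least $r$, whose first coordinates are distinct and lie in the middle third of $I$.*

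*Proof.* Let $\Omega\subset\mathbb R^{n-1}$ be the product of the middle third of $I$ and the ball of radius $1/2$ in $\mathbb R^{n-2}$. Take a maximal $r$-separated subset of $\Omega$ with distinct first coordinates. The $r$-balls around its points cover $\Omega$, except possibly for finitely many hyperplanes.

The volumes $\omega_j$ of the unit balls satisfy $\omega_{n-1}\le2\omega_{n-2}$. The subset therefore has at least $N^{-4}(2r)^{1-n}=e^{\theta N-o(N)}$ points. Lift it to the unit sphere by $z\mapsto(z,\sqrt{1-\|z\|^2})$, which does not decrease distances. ∎

Let $P=\bigcup_IP_I$. Since only middle thirds are used, $P$ is also $r$-separated.

The first kind of scenario is a *selector*. For a slot $I\subset J_k$, define

$$W_I(x)=\min_\lambda\Big\{\sum_{v\in P_I}\lambda_vb_k(v_1)+\kappa\Big\|x-\sum_{v\in P_I}\lambda_vv\Big\|\Big\},$$

where $\lambda$ ranges over probability vectors on $P_I$. This function is convex and $\kappa$-Lipschitz on $\mathbb R^n$.

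**Lemma 4.3.** *If $x_1\notin\operatorname{int}I$, then $W_I(x)\ge\tau+1$. If $x_1\in I$, then*

$$\varphi(W_I(x))\ge h_k(x_1),$$

*with equality if and only if $x\in P_I$.*

*Proof.* In the first case, $W_I(x)\ge-1+\kappa N^{-4}\ge\tau+1$.

In the second case, let $\lambda$ be optimal and put $\bar x=\sum_v\lambda_vv$. Jensen's inequality and Lemma 4.1 give

$$W_I(x)\ge b_k(\bar x_1)+\kappa\|x-\bar x\|\ge b_k(x_1)+(\kappa-O(N))\|x-\bar x\|\ge b_k(x_1).$$

Equality requires both $x=\bar x$ and equality in Jensen's inequality. Because $b_k$ is strictly convex and the $v_1$ are distinct, $\lambda$ must then be a point mass, so $x\in P_I$. Conversely, a point mass gives $W_I(v)=b_k(v_1)$ for $v\in P_I$. Finally, apply $\varphi$, which is nondecreasing and is strictly increasing near $b_k(x_1)\in(-1,1)$. ∎

The second kind of scenario is a *cap scenario*, adapted from [9]. Let $B\subseteq P$ contain each point independently with probability $q$, and set

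$$Z_B(x)=\max\Big\{u_0-x_1,\ \max_{v\in B}\big[\tau+2-\kappa(1-\langle v,x\rangle)\big]\Big\}.$$

This function is also convex and $\kappa$-Lipschitz. Distinct points $v,v'\in P$ satisfy $\kappa(1-\langle v,v'\rangle)\ge\kappa r^2/2=\tau+4$.

Suppose that $v\in P$ and $\|x-v\|\le r_0$. Then $x_1$ is interior to the slot of $v$, and $u_0-x_1>-1$. The bracket belonging to any $v'\ne v$ is at most $-3/2$. Hence

$$Z_B(x)\ge\tau+1\ \text{ if }v\in B,\qquad Z_B(x)=u_0-x_1\ \text{ if }v\notin B. \tag{4.2}$$

### 4.2. An instance for global solutions

Suppose that $\theta>R_{\rm glob}$. Take $q$ slightly larger than $(\alpha-\delta)/(1-\delta)$, and then take $p$ close enough to $\delta$ that

$$p+(1-p)q>\alpha,\qquad -(1-p)\log(1-q)<\theta. \tag{4.3}$$

With probability $p$, let $w$ be a selector whose slot is uniform among all $|\mathcal K|N^2$ slots. Otherwise, let $w$ be a cap scenario.

By Lemma 4.3 and (4.2), a point $x$ within distance $r_0$ of $P$ has $w(x)\ge\tau+1$ with probability at least $p(1-N^{-2})+(1-p)q$. Thus

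$$\mathbb P(w(x)\ge\tau+1)>\alpha\quad\text{whenever }\operatorname{dist}(x,P)\le r_0. \tag{4.4}$$

**Proposition 4.4.** *With probability tending to one, the number $k$ of sampled selectors belongs to $\mathcal K$, and the set $Y=\{x\in X:x_1\le\max J_k\}$ contains a point $v\in P$ with $v_1\le\max J_k-N^{-4}$ such that*

$$G(v)=\delta,\qquad G(x)>\delta\quad\text{for all }x\in Y\setminus P. \tag{4.5}$$

*Proof.* Each of the following holds with probability tending to one.

1. We have $k\in\mathcal K$, by Chebyshev's inequality.
2. The sampled slots are distinct, since a collision has probability at most $1/|\mathcal K|$.
3. Some sampled slot $I$ lies in $J_k$. Given $k\in\mathcal K$, this fails with probability $(1-1/|\mathcal K|)^k\to0$.
4. Some $v\in P_I$ belongs to none of the $N-k$ sampled sets $B$. Given the selectors, these events are independent across $v$, and their expected number $|P_I|(1-q)^{N-k}$ tends to infinity by (4.3).

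At this $v$, the selector $W_I$ contributes $h_k(v_1)$ to $NG(v)$. Every other selector contributes $1$, and every cap scenario contributes $\varphi(u_0-v_1)$. By (4.1), $G(v)=\delta$.

Now let $x\in Y\setminus P$. The cap scenarios contribute at least $(N-k)\varphi(u_0-x_1)$ in total, and $h_k(x_1)\le s_1<1$. If $x_1$ is interior to no sampled slot, then

$$NG(x)\ge\delta N+1-h_k(x_1)>\delta N.$$

Otherwise, $x_1$ is interior to exactly one sampled slot $I'\subset J_{k'}$, and

$$NG(x)\ge\delta N+\varphi(W_{I'}(x))-h_k(x_1).$$

If $k'=k$, the right side exceeds $\delta N$ by Lemma 4.3. If $k'\ne k$, then $x_1<\min J_k$, so

$$h_k(x_1)<s_0\le h_{k'}(x_1)\le\varphi(W_{I'}(x)).$$

Again $G(x)>\delta$. ∎

### 4.3. An instance for local solutions

Suppose that $\theta>R_{\rm loc}$. Choose $p<\delta$ and $q>\alpha$ with $\mathrm{KL}(p\|q)<\theta$, and fix $k=\lfloor pN\rfloor$.

With probability $N^{-1/2}$, let $w$ be a selector whose slot is uniform among the $N^2$ slots of $J_k$. Otherwise, let $w$ be a cap scenario. Since $(1-N^{-1/2})q>\alpha$, property (4.4) holds here as well.

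**Proposition 4.5.** *With probability tending to one, there is $v\in P$ for which (4.5) holds with $Y=\{x\in X:\|x-v\|\le r_0\}$.*

*Proof.* With probability tending to one, the number $m$ of selectors lies in $[1,2\sqrt N]$ and their slots are distinct. Condition on the selectors, and choose one sampled slot $I$.

For $v\in P_I$, the number of sampled sets $B$ containing $v$ is binomial with parameters $N-m$ and $q$. These counts are independent across $v$. By the standard entropy lower bound for binomial coefficients, each count equals $k-m$ with probability at least

$$\frac1{N+1}\exp\Big\{-(N-m)\,\mathrm{KL}\Big(\tfrac{k-m}{N-m}\,\Big\|\,q\Big)\Big\}=e^{-N\mathrm{KL}(p\|q)-o(N)}.$$

Since $|P_I|\ge e^{\theta N-o(N)}$, some $v$ has this count with probability tending to one.

Let $x\in Y$. The other $m-1$ selectors and the $k-m$ cap scenarios containing $v$ contribute $1$ each. The remaining $N-k$ cap scenarios contribute $\varphi(u_0-x_1)$ each. Therefore

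$$NG(x)=\delta N+\varphi(W_I(x))-h_k(x_1),$$

and Lemma 4.3 gives (4.5). ∎

### 4.4. Smooth constraints and continuous distributions

The preceding instances have finite support and isolated feasible points. A small perturbation removes both features of the construction.

*Proof of Theorem 2.3(c) and (d).* Fix $N$ and either instance. Call a sample *good* if it satisfies the conclusion of Proposition 4.4 or 4.5, respectively. For each good sample, fix a corresponding $v$ and $Y$.

Let $O=\{x:\operatorname{dist}(x,P)<r_0/2\}$. There are finitely many possible samples, and each set $Y\setminus O$ is compact. Hence there is $\mu>0$ such that $G\ge\delta+\mu$ on $Y\setminus O$ for every good sample.

Choose $\zeta\in(0,1/4)$ with $4\zeta\max\varphi'<\mu$. Convolve each $w$ with a nonnegative mollifier to obtain a convex, $\kappa$-Lipschitz, $C^\infty$ function $w^\circ$ with $|w^\circ-w|\le\zeta$. Define

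$$\tilde w=w^\circ-\zeta(2+\upsilon),$$

where $\upsilon$ is uniform on $[0,1]$ and independent of $w$. Each $\tilde w(x)$ has a continuous distribution, and $w-4\zeta\le\tilde w\le w-\zeta$.

Let $\tilde G$ and $\tilde V$ refer to this new instance. By (4.4), $\tilde V>\alpha$ on $O\cap X$. Since $Z_B(0)=u_0<\tau$, only selectors can be violated at the origin. Thus $\tilde V(0)<\alpha$, and (1.1) is strictly feasible.

On a good sample, $\tilde G>\delta$ on $Y\setminus O$. Also $\tilde G(v)<\delta$, because no term increases and the term of the selector $W_I$ strictly decreases. Therefore

$$F=\{x\in Y:\tilde G(x)\le\delta\}$$

is a nonempty compact subset of $O$.

The support function of a nonempty compact set is differentiable almost everywhere. Hence almost every linear function has a unique minimizer on $F$. Let $e_1$ be the first coordinate vector. By Fubini's theorem, there is a deterministic vector $a$ with $\|a-e_1\|<N^{-4}/2$ such that $\langle a,\cdot\rangle$ has a unique minimizer $\hat x$ on $F$, almost surely on the good event. Take $f(x)=\langle a,x\rangle$. Since $\hat x\in O$, we have $\tilde V(\hat x)>\alpha$.

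In the instance of Section 4.2, every $x\in X\setminus Y$ satisfies

$$\langle a,x-v\rangle\ge x_1-v_1-2\|a-e_1\|>0.$$

As $v\in F$, the point $\hat x$ is the unique global minimizer of (1.2). This proves (c).

In the instance of Section 4.3, the inequality $r>2r_0$ implies that $\|\hat x-v\|<r_0/2$. Thus $Y$ is a neighborhood of $\hat x$ in $X$, and $\hat x$ is a strict local minimizer. This proves (d). ∎

**Remark 4.6.** This section uses only $\tau\ge0$. The lower bounds therefore also apply to the unshifted approximation, with $t=0$. Moreover, one may take $w^\circ$ to be a maximum of finitely many supporting affine functions that is within $\zeta$ of $w$ on $X$. The lower bounds then hold for joint linear chance constraints, provided that the number of rows is unrestricted.

**Remark 4.7.** Without convexity, the exponent $n$ in [14, Theorem 3.13] cannot be lowered. Let $P$ be a maximal $(2\tau+6)/\kappa$-separated subset of the unit ball, so that $|P|\ge(\kappa/(2\tau+6))^n$. Draw $B$ as above, with $q$ slightly larger than $\alpha$, and put

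$$w(x)=\min\Big\{\tau+2,\ \min_{v\in P\setminus B}(\kappa\|x-v\|-1)\Big\}.$$

Each $v\in P$ has $V(v)=q$, and the variables $NG(v)$ are independent and binomial with parameters $N$ and $q$. If $\kappa\to\infty$ and $\liminf n\log\kappa/N>R_{\rm loc}$, the binomial estimate in Proposition 4.5 shows that $\mathbb P(E_{\rm reg})\to1$.

## 5. Summary

For convex Lipschitz problems with fixed risk levels, we found the exact leading term of the worst-case sample size for the conservative smooth approximation as $LD/\epsilon\to\infty$. In the bound of [14], the exponent $n$ can be reduced to $(n-1)/2$, and the rate $2(\alpha-\delta)^2$ can be raised to $\mathrm{KL}(\delta\|\alpha)$. The resulting leading term cannot be improved, even if only strict local minimizers must be feasible. For unique global minimizers, the exact rate is $(1-\delta)\log\frac{1-\delta}{1-\alpha}$.

In every case, the factor $\log(LD/\epsilon)$ remains. In particular, for any $0<\delta<\alpha<1$ and all large $N$, there is a smooth convex problem in the plane whose smoothed solution is unique and, with probability tending to one, violates the chance constraint. A guarantee of Campi–Garatti type, depending only on the sample size, the dimension, and the risk levels, is therefore impossible for (1.2).
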